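# Importance sampling is optimal for on-line off-policy evaluation with linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how long a behaviour trajectory must be to evaluate a target policy with $d$ linear features and nearly linear memory. Let $\gamma$ be the discount factor and $\rho$ the one-step importance ratio. When $\gamma^2E\rho^2>1$, let $\kappa\in(1,2)$ solve $E(\gamma\rho)^\kappa=1$. On a class of realizable problems where least-squares TD reaches accuracy $\varepsilon$ from $\tilde O(d/\varepsilon^2)$ transitions, the best learner with $\tilde O(d)$ bits of memory needs $\tilde\Theta(d/\varepsilon^{\kappa/(\kappa-1)})$. Clipped Monte-Carlo importance sampling attains this rate, and the exponent of $1/\varepsilon$ cannot be improved until the memory is nearly quadratic. Without realizability, the TD(0) solution can be approximated with nearly linear memory from polynomially many transitions exactly when $\gamma^2E\rho^2\le1$.

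## 1 Introduction

In off-policy evaluation, a learner watches one trajectory of a finite Markov decision process (MDP) under a behaviour policy and must estimate the value function of a different, target policy. We study this problem with $d$ linear features, for learners whose memory grows about linearly in $d$.

Ordinary temporal difference (TD) learning can diverge here [1]. Least-squares TD (LSTD) [2] avoids divergence but keeps a $d\times d$ matrix. Gradient TD methods [3, 4], among them TDC, were designed to converge while keeping only a few vectors.

Karmakar, Maity and Bhatnagar [5] analysed TDC with importance weighting on a single trajectory, and proved almost sure convergence assuming bounded iterates. They also made a case for this algorithm over the alternatives. It multiplies each update by a single importance ratio, whereas Monte-Carlo importance sampling and emphatic TD [6] use products of ratios, which can have enormous variance. The hope is therefore that one algorithm can

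1. work on-line with linear memory, and
2. escape the statistical cost of products of importance ratios.

The convergence theory has since been extended to eligibility traces [7], and the boundedness assumption has been removed [8]. These results do not say whether the two goals are compatible. Finite-sample bounds for the value error of TDC, such as [9], depend on the small eigenvalues of the feature covariance. Such dependence is unnecessary for on-policy TD [10]. It is also unnecessary for off-policy LSTD, which needs the TD system to be well conditioned only after the features are whitened [11].

In this work we show that, in the worst case, the two goals are incompatible. On problems that are easy for LSTD, no learner with nearly linear memory improves on clipped Monte-Carlo importance sampling by more than logarithmic factors (Theorem 2.1). The lower bound has the exact exponent for each pair of state-independent policies, randomized or not. If the features cannot represent the value function, the same threshold $\gamma^2E\rho^2=1$ separates polynomial from superpolynomial sample complexity for the TD(0) solution (Theorem 2.2).

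The lower bounds allow arbitrary updates. They therefore cover finite-precision implementations of TDC, of emphatic TD, of the weighted importance sampling methods of [12], and of subquadratic methods such as [13].

Memory-sample lower bounds of this general kind began with Raz's theorem on parities [14]. For linear regression over the reals with subquadratic memory, Sharan, Sidford and Valiant [15] proved that $\Omega(d\log\log(1/\varepsilon))$ samples are needed, recently improved to $\Omega(d\log(1/\varepsilon))$ [16]. Exponential tradeoffs are known in a query model for feasibility problems [17]. Our main tool, Theorem 3.1, is proved by a different argument based on mixed finite differences.

Our instances borrow three known ideas:

- value functions that grow along rarely visited states [18, 19];
- aliased states whose Bellman error is invisible in the data [20, Section 11.6];
- masking a message by a secret linear form, as in lattice cryptography [21].

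The obstacles in [18, 19] are statistical, whereas our instances are statistically easy.

The paper is organized as follows. Section 2 describes the problem and states the results. Section 3 proves a general theorem on bounded-memory programs and derives the lower bounds from it. Section 4 gives the algorithms, and Section 5 concludes.

## 2 Background and description of the problem

Fix $\gamma\in(0,1)$. The behaviour policy $\pi_b$ gives every action positive probability. It generates states, actions and rewards $(X_t,U_t,R_t)$, with $X_0$ drawn from the stationary distribution $\nu$. The target policy $\pi$ has transition matrix $P_\pi$ and value function $V^\pi$. Put
$$\rho_t=\frac{\pi(U_t|X_t)}{\pi_b(U_t|X_t)},\qquad \phi_t=\phi(X_t)\in\mathbb R^d,\qquad V_\theta=\theta^T\phi,$$
$$C=E[\phi_0\phi_0^T],\qquad A=E[\rho_0\phi_0(\phi_0-\gamma\phi_1)^T],\qquad b=E[\rho_0R_0\phi_0].$$
The TD(0) solution is $\theta^*=A^{-1}b$. An instance is *realizable* if $V^\pi=V_\theta$ for some $\theta$, in which case $\theta=\theta^*$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Logarithms are to base 2.

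A *learner with $B$ bits* reads $T$ transitions in order. At time $t$ it sees $X_t,U_t,\rho_t,R_t,X_{t+1},\phi_t,\phi_{t+1}$ exactly. It may perform any randomized, time-dependent computation, but it carries only $B$ bits to the next step. Its output $\hat\theta$ is a function of its final memory. It *solves* a class of instances if, on each of them,
$$P\big(\|V_{\hat\theta}-V_{\theta^*}\|_\nu\le\varepsilon\big)\ge 2/3 .$$

Let $\kappa\in(1,2]$, $K\ge1$ and $0<\varepsilon\le1/2$, and put
$$\beta=\frac{\kappa}{\kappa-1}\ge2,\qquad \ell=\log(d/\varepsilon).$$
The class $\mathcal C$ consists of the instances with $d$ features that satisfy the following assumptions.

- **(A1)** $\rho_0\le K$, and $E[(\gamma\rho_0)^\kappa\mid X_0=x]\le1$ for every $x$.
- **(A2)** The chain $\{X_t\}$ is finite and irreducible, with mixing time at most $K\ell$.
- **(A3)** $|R_0|\le K$ and $\|\phi(x)\|\le K$. Each $\phi(x)$ is a vector of fractions that can be written with $Kd\log d$ bits in total.
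- **(A4)** $C$ is non-singular, $\phi(x)^TC^{-1}\phi(x)\le Kd/\varepsilon^2$ for every $x$, and the least singular value of $C^{-1/2}AC^{-1/2}$ is at least $1/K$.
- **(A5)** $\|\theta^*\|^2\le Kd$ and $\max_x|V_{\theta^*}(x)|\le K$.

Let $\mathcal C^{\rm re}$ be the realizable part of $\mathcal C$. Assumption (A3) ensures that a feature vector fits in nearly linear memory. Assumption (A4) is a quantitative form of the non-singularity assumed in [5], and is invariant under invertible linear changes of the features.

A *policy pair* is a pair of distributions $\pi,\pi_b$ on a finite action set, used at every state. Write $E_b$ and $E_\pi$ for expectations over one action. The function $\kappa\mapsto E_b(\gamma\rho)^\kappa$ is convex and equals $\gamma$ at $\kappa=1$. If $\gamma^2E_b\rho^2>1$, it therefore equals $1$ at a unique $\kappa\in(1,2)$, which we call the *index* of the pair. If $\gamma^2E_b\rho^2\le1$, the index is $2$.

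For example, suppose the target always takes an action that the behaviour policy takes with probability $1/L$. Then
$$\beta=\max\Big\{2,\ \frac{\log L}{\log(1/\gamma)}\Big\},$$
which is about $6.6$ for $L=2$ and $\gamma=0.9$.

Below, constants may depend on $\gamma,\kappa,K$ and the policy pair, but not on $d$ or $\varepsilon$. A tilde hides powers of $\ell$.

**Theorem 2.1 (The value function).**

(a) *A learner with $O(d^2\ell^2)$ bits solves $\mathcal C$ with $T=\tilde O(d/\varepsilon^2)$.*

(b) *A learner with $O(d\ell)$ bits solves $\mathcal C^{\rm re}$ with $T=\tilde O(d/\varepsilon^\beta)$.*

(c) *Fix any policy pair of index $\kappa<2$. There are $K_0,d_0,\varepsilon_0,c>0$ such that the following holds for $K\ge K_0$, $d\ge d_0$ and $2^{-d^{1/3}}\le\varepsilon\le\varepsilon_0$. If a learner with $B\le cd^2/\ell$ bits solves the instances of $\mathcal C^{\rm re}$ that use this pair, then*
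$$T\ \ge\ \frac{c}{\ell^{\beta/2}}\cdot\frac{d^2}{B+d\ell^2}\cdot\frac1{\varepsilon^{\beta}} .$$

For $B=\tilde O(d)$, parts (b) and (c) match in both $d$ and $\varepsilon$, up to powers of $\ell$.

**Theorem 2.2 (The TD(0) solution).**

(a) *If $\kappa=2$, a learner with $O(d\ell)$ bits solves $\mathcal C$ with $T=\tilde O(d/\varepsilon^4)$.*

(b) *Fix any policy pair of index $\kappa<2$. There are $K_0,d_0,\varepsilon_0,c>0$ such that the following holds for $K\ge K_0$, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$. If a learner solves the instances of $\mathcal C$ that use this pair, with $T\le2^{d^{1/3}}$, then*
$$B\ \ge\ c\,d^2\,\frac{\log d}{\log(dT)} .$$

In case (b), polynomially many transitions require $\Omega(d^2)$ bits even at constant accuracy. By Theorem 2.1(a), $\tilde O(d^2)$ bits and $\tilde O(d)$ transitions then suffice.

We will twice use *barycentric spanners* [22]. Every finite set of vectors has a linearly independent subset in terms of which each member has coefficients in $[-1,1]$. To see this, choose from the set a basis of its span with maximal volume and apply Cramer's rule.

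## 3 Proof of the lower bounds

We first show that a bounded-memory program cannot detect a small enough perturbation of a linear label. We then construct MDPs in which such a perturbation carries the information that LSTD uses.

### 3.1 Bounded-memory programs with linear labels

Let $p$ be a sufficiently large integer, $Q=p^5$, and
$$\mathcal A=\{\pm Q/q:\ q\text{ prime},\ Q<q\le2Q\}.$$
There are at least $p^4$ such primes, and the elements of $\mathcal A$ have modulus in $[1/2,1]$. Let $a_1,a_2,\dots$ be independent and uniform on $\mathcal A^p$.

A *program* of length $T$ and width $W$ consists of an initial state in $[W]=\{1,\dots,W\}$, a set of accepting states, and Borel update maps $[W]\times\mathcal A^p\times\mathbb R\to[W]$, one for each time $t\le T$. At time $t$ it reads $a_t$ and a real label.

Throughout this subsection, $\tau$ and $n$ are integers with
$$\log p\le\tau,\qquad 8\tau^2\le n\le p. \tag{1}$$

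**Theorem 3.1.** *There is a random vector $s\in\mathbb R^p$, independent of $(a_t)$ and satisfying $|\langle a,s\rangle|\le2$ for all $a\in\mathcal A^p$, with the following property. Take any program of length at most $2^\tau$ and width at most $2^{np/128}$, and any numbers $|v_t|\le2^{-260n\tau}$. Its acceptance probabilities on the labels $\langle a_t,s\rangle+v_t$ and on the labels $\langle a_t,s\rangle$ differ by at most $2^{\tau-n/2}$.*

The labels do not look random to the program, since gradient descent learns the leading digits of $s$. The proof instead bounds how many perturbed labels can interact. Joining two time windows can double this number. The memory bound lets us halve it again, at the price of passing to a finer scale.

We need two facts about the vectors $a_t$. The first uses the classical Fourier method of Esseen and Halász.

**Lemma 3.2.** *Let $1\le r\le p/2$, and let $c\in\mathbb R^j$ have at least $r$ entries of modulus at least $1$. For $x$ uniform on $\mathcal A^j$,*
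$$P\big(|\langle c,x\rangle|\le\tfrac12(2Q)^{-2r}\big)\le p^{-r}.$$

*Proof.* Let $\Sigma$ be a sum of $2r$ independent uniform elements of $\mathcal A$, and let $N\ge p^4$ be the number of primes in $(Q,2Q]$. If $\Sigma\ne0$, clearing denominators gives $|\Sigma|\ge\Delta:=(2Q)^{-2r}$. If $\Sigma=0$, no prime occurs exactly once, so at most $r$ distinct primes occur. Hence
$$P(\Sigma=0)\le N^r(r/N)^{2r}\le(2p)^{-2r}.$$

The function $\Lambda(u)=(1-|u|/\Delta)_+$ is the Fourier transform of a probability measure $\mu$. Let $\chi$ be the characteristic function of a uniform element of $\mathcal A$, which is real. For $|c_i|\ge1$,
$$\int\chi(c_i\omega)^{2r}\,d\mu(\omega)=E\Lambda(c_i\Sigma)=P(\Sigma=0).$$
We may assume $|c_1|,\dots,|c_r|\ge1$. By Hölder's inequality, the probability in the lemma is at most
$$2E\Lambda(\langle c,x\rangle)\le2\int\prod_{i\le r}|\chi(c_i\omega)|\,d\mu(\omega)\le2P(\Sigma=0)^{1/2}\le p^{-r}.\qquad\square$$

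In a list $a_1,\dots,a_j$, call the index $t$ *isolated* if there is $h_t\in\mathbb R^p$ with
$$\|h_t\|_1\le2^{120n},\qquad\langle a_t,h_t\rangle=1,\qquad \langle a_{t'},h_t\rangle=0\ \text{ for }t'\ne t.$$

**Lemma 3.3.** *For $1\le r\le j\le p/2$, the probability that at least $r$ indices are not isolated is at most $2^{-4nr}$.*

*Proof.* Let $G$ be the $p\times j$ matrix with columns $a_t$. If $|c_t|\le2^{120n}\|Gc\|_\infty$ for all $c$, then $t$ is isolated, by the Hahn–Banach theorem applied to the functional $Gc\mapsto c_t$. So each non-isolated $t$ has a vector $c^{(t)}$ with $c^{(t)}_t=1$ and $\|Gc^{(t)}\|_\infty\le2^{-120n}$.

Add $r$ such vectors with independent random signs. Each of the $r$ corresponding entries of the sum has modulus at least $1$ with probability at least $1/2$. Call a vector *large* if it has at least $\lceil r/2\rceil$ entries of modulus at least $1$. On the event in the lemma, some large $c$ therefore has $\|Gc\|_\infty\le p2^{-120n}$.

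For each set $I$ of at most $j$ rows, choose a large vector $c(G_I)$ with $\|G_Ic(G_I)\|_\infty\le p2^{-120n}$, whenever one exists. Make this choice a function of the submatrix $G_I$ alone. On our event, taking $I$ to be a barycentric spanner of the rows gives
$$\|Gc(G_I)\|_\infty\le p^22^{-120n}.$$

Put $r_0=\min\{\lceil r/2\rceil,\lceil8n/\log p\rceil\}$. Then $p^22^{-120n}\le\frac12(2Q)^{-2r_0}$, because $96n+14\log p+1\le120n$. For fixed $I$, there are at least $p/2$ other rows, and they are independent of each other and of $G_I$. Lemma 3.2 and a union bound over $I$ bound the probability by
$$2^p\,p^{-r_0p/2}\le p^{-r_0p/4}\le2^{-4nr}.$$
For the last inequality, use $p\log p\ge32n$ if $r_0\ge r/2$, and use $r\le p/2$ if $r_0\ge8n/\log p$. $\square$

We now set up the induction. By padding, assume $T=2^\tau$. Let $k$ be the largest power of two not exceeding $p/8$, so that $W\le2^{nk/8}$.

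A *labelling* $y=(y_t)$ is a sequence of functions $\mathcal A^p\to\mathbb R$. Under it, the program receives the label $y_t(a_t)$ at time $t$. For $s\in\mathbb R^p$, let $[s]$ be the labelling $y_t(a)=\langle a,s\rangle$. We consider the following classes of functions of $y$.

- $\mathcal P_i$, for $i\le\tau$, consists of the $W\times W$ start-to-end transition matrices of programs of length $2^i$, averaged over $(a_t)$.
- $\mathcal Q$ consists of the acceptance probabilities of programs of length $T$.

The norm of a matrix is its largest absolute row sum.

For a labelling $v$, let $E_t^v$ be the operator that replaces the argument $y_t$ by $y_t+v_t$, and let $D_t^v=E_t^v-1$. These operators commute. We write $E_J^v$ and $D_J^v$ for their products over $t\in J$. Each class is closed under $E_t^v$, since a program can add $v_t(a_t)$ to the label itself.

Put $\eta_j=2^{-130nj}$. Let $Z_0,Z_1,\dots$ be independent, where $Z_j$ is a sum of $k$ independent uniform vectors in $[-\eta_j/p^2,\eta_j/p^2]^p$. Then $|\langle a,Z_j\rangle|\le\eta_j$ on $\mathcal A^p$. Put $s_j=Z_0+\dots+Z_{j-1}$. For any of the classes $\mathcal P$ above, define
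$$e_j(\mathcal P,r)=\sup\Big\{E\big\|(D_J^vP)([s_j])\big\|:\ P\in\mathcal P,\ |J|=r,\ \sup_{t,a}|v_t(a)|\le\eta_j\Big\},$$
where an empty supremum is zero.

**Lemma 3.4.** *If the members of $\mathcal P$ have $N$ entries and $1\le r\le k$, then*
$$e_{j+1}(\mathcal P,r)\le T^re_j(\mathcal P,2r)+N(8T)^r2^{-nr}.$$

*Proof.* Fix $P$, $J$ and $v$ as in the definition of $e_{j+1}(\mathcal P,r)$, and put $\zeta=[Z_j]$. Expand $\prod_{t\notin J}(1+D_t^\zeta)$, grouping the subsets of size at least $r$ according to their $r$ largest elements. With $I$ ranging over sets disjoint from $J$, this gives
$$(D_J^vP)([s_{j+1}])=\sum_{|I|<r}(D_J^vE_J^\zeta D_I^\zeta P)([s_j])+\sum_{|I|=r}(D_J^vD_I^\zeta P_I)([s_j]), \tag{2}$$
where $P_I=E_J^\zeta\prod_{t\notin J,\,t<\min I}E_t^\zeta P$.

Given $Z_j$, each $P_I$ is a fixed member of $\mathcal P$. Each term of the second sum is then a difference of order $2r$ with increments at most $\eta_j$. The expected norm of that sum is thus at most $T^re_j(\mathcal P,2r)$.

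The first sum has at most $T^r$ terms. Fix one of them, one of its entries, and the value of $s_j$. Regard this entry as a function $\Psi(Z_j)$. It suffices to prove $E|\Psi(Z_j)|\le8^r2^{-nr}$.

Conditioning on $\mathbf a=(a_t)_{t\in J\cup I}$, we can write
$$\Psi(z)=E_{\mathbf a}\Phi(\mathbf a,z),\qquad\Phi(\mathbf a,z)=\Big(\prod_{t\in J}\nabla_t\,G\Big)\big(\mathbf a,(\langle a_t,z\rangle)_{t\in J\cup I}\big).$$
Here $G(\mathbf a,x)$ is the signed sum of $2^{|I|}$ conditional probabilities given by $E_J^\zeta D_I^\zeta$, with $x_t$ in place of $\zeta_t(a_t)$. The operator $\nabla_t$ is the forward difference in $x_t$ with step $v_t(a_t)$. Thus $|G|\le2^r$ and $|\Phi|\le4^r$. For an independent copy $\mathbf a'$ of $\mathbf a$,
$$E\Psi(Z_j)^2=E_{\mathbf a,\mathbf a'}E_{Z_j}\big[\Phi(\mathbf a,Z_j)\Phi(\mathbf a',Z_j)\big].$$

The combined list $(\mathbf a,\mathbf a')$ has fewer than $4r\le p/2$ vectors. Let $J_0$ be the set of $t\in J$ whose vector $a_t$ is isolated in this list. By Lemma 3.3, $|J_0|\ge r/2$ except with probability $2^{-2nr}$.

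For $t\in J_0$, translating $z$ by $u_t=v_t(a_t)h_t$ adds $v_t(a_t)$ to $\langle a_t,z\rangle$. It changes no other inner product in the combined list. So $\Phi(\mathbf a,z)\Phi(\mathbf a',z)$ is a mixed difference in $z$, with steps $(u_t)_{t\in J_0}$, of a function bounded by $16^r$.

Move these differences onto the law of $Z_j$. This law is a convolution of $k\ge|J_0|$ uniform laws, so each difference can be assigned to its own factor. The difference of one factor with step $u_t$ has total absolute mass at most
$$p^2\|u_t\|_1/\eta_j\le p^22^{-10n}\le2^{-4n}.$$
The inner expectation therefore has modulus at most $16^r2^{-4n|J_0|}$. It follows that $E\Psi(Z_j)^2\le2\cdot16^r2^{-2nr}$, which gives the required bound. $\square$

*Proof of Theorem 3.1.* A member of $\mathcal P_{i+1}$ is a product $P'P''$ of two members of $\mathcal P_i$ on disjoint time windows. A difference of order $2k$ factors as $(D^v_{J'}P')(D^v_{J''}P'')$, and one of $J',J''$ has at least $k$ elements. Keep $k$ differences in that factor and expand all the other differences into $2^k$ translates. Since stochastic matrices have norm one,
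$$e_i(\mathcal P_{i+1},2k)\le2^ke_i(\mathcal P_i,k).$$

By Lemma 3.4, the numbers $x_i=e_i(\mathcal P_i,k)$ satisfy
$$x_0=0,\qquad x_{i+1}\le(2T)^kx_i+W^2(8T)^k2^{-nk}.$$
Hence $x_\tau\le W^2(8T)^{k\tau}2^{-nk}\le2^{-nk/2}$, using $W^2\le 2^{nk/4}$ and $\tau(\tau+3)\le n/4$. In particular $e_\tau(\mathcal Q,k)\le2^{-nk/2}$.

Now apply Lemma 3.4 to $\mathcal Q$, for which $N=1$. If $e_j(\mathcal Q,2r)\le2^{-nr}$, then
$$e_{j+1}(\mathcal Q,r)\le(16T)^r2^{-nr}\le2^{-nr/2}.$$
After $\log k$ such steps we have $e_j(\mathcal Q,1)\le2^{-n/2}$ with $j=\tau+\log k\le2\tau$. Take $s=s_j$, and add the perturbations $v_t$ one at a time. Each changes the acceptance probability by at most $2^{-n/2}$. $\square$

### 3.2 Proof of Theorems 2.1(c) and 2.2(b)

Fix a policy pair of index $\kappa<2$, and a learner with $B$ bits that solves the relevant class from $T$ transitions. Put $\tau=\lceil\log(d(T+1))\rceil$. We work under the conditions
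$$32\tau^3\le d\log d,\qquad B\tau\le2^{-12}d^2\log d. \tag{3}$$

For Theorem 2.1(c) we may assume $T\le d\varepsilon^{-\beta}$, since otherwise there is nothing to prove. Then $\tau=O(\ell)=O(d^{1/3})$, so (3) holds for large $d$ and small $c$. For Theorem 2.2(b), the first condition holds for large $d$, and it suffices to derive a contradiction from the second.

Define
$$n=\max\Big\{8\tau^2,\Big\lceil \frac{512B}{d}\Big\rceil\Big\},\qquad m=\Big\lfloor\frac{d\log d}{4n\tau}\Big\rfloor,\qquad p=d-2m,\qquad\delta=2^{-260n\tau-1}.$$
By (3), $4n\tau\le d\log d$. Hence $1\le m\le d/4$ and $n\le d/4\le p$, so (1) holds.

**The latent chain.** Its parameters are an integer $H\ge2$, a probability $q$, a rational $f_0>0$, a rational function $w\ge0$ on the actions, and unknown signs $\sigma_1,\dots,\sigma_m$. There are three kinds of latent state.

1. The *rest state*. The chain stays there with probability $1-1/H$. Otherwise it moves to a gate $(i,z)$, where $i$ is uniform on $[m]$ and $z$ is a sum of two independent fair signs.
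2. A *gate* $(i,z)$. Two fair signs $\alpha,\xi$ are drawn conditionally on $\alpha+\xi=z$. The reward is $-\sigma_i\gamma f_0\alpha$, and the chain moves to the empty word $(i,\xi,\emptyset)$.
3. A *word* $(i,\xi,u_1\dots u_h)$, with *size* $F=f_0\prod_{j\le h}w(u_j)$. Under action $u$, a non-terminal word is extended by $u$ with probability $q$, and otherwise moves to the rest state. A terminal word moves to the rest state.

All other rewards are zero unless specified below. We use two choices of parameters.

*Case I (for Theorem 2.1).* Let $w_0=(\gamma\rho)^{\kappa-1}$. By the definition of the index,
$$\gamma E_\pi w_0=1,\qquad E_bw_0^\beta=1.$$
Since $w_0$ is not constant and $\beta>2$, we have $E_bw_0^2<1$. Fix $\mu\in(E_bw_0^2,1)$, and take $H=\Theta(\log(1/\varepsilon))$ with $\mu^H\le\varepsilon^\beta$.

Choose $w$ with $O(\log H)$-bit rational values such that $w_0\le w\le(1+1/H)w_0$, and put $q=1/(\gamma E_\pi w)\le1$. Let $f_0$ be the power of two with
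$$15(2H+2)\varepsilon^2<f_0^2\le60(2H+2)\varepsilon^2.$$
For small $\varepsilon$ we have $E_bw^2\le\mu$ and $f_0<1$.

A word is terminal if its length is $H$ or its size is at least $1$. All sizes are then at most $\bar F=2\max w_0$. The reward on leaving a terminal word takes the values $\pm2\bar F$, with mean $\sigma_i\xi F$.

*Case II (for Theorem 2.2).* Choose $w$ with $\gamma E_\pi w>1$ and $\mu:=E_bw^2<1$. A rational approximation of $t\rho$ will do if $(\gamma E_b\rho^2)^{-1}<t<(E_b\rho^2)^{-1/2}$. This interval is non-empty precisely because $\gamma^2E_b\rho^2>1$.

Put $f_0=1$, and let the terminal words be those of length $H$. The quantity
$$(1-q\gamma E_\pi w)\sum_{h<H}(q\mu)^h+(q\mu)^H \tag{4}$$
equals $1$ at $q=0$, and is negative at $q=1$ if the constant $H$ is large. Choose $q\in(0,1)$ so that it vanishes.

**States and features.** Define two functions of the latent state for each $i\in[m]$.

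- $f_i$ equals $\xi F$ on words with index $i$, and $0$ elsewhere.
- $g_i$ equals $z$ on the gates $(i,z)$, equals $\xi$ on the empty words $(i,\xi,\emptyset)$, and is $0$ elsewhere.

Let $s^1,\dots,s^m$ be independent copies of the vector in Theorem 3.1, and put $M=m(2H+2)$. At each step, draw a fresh uniform $a\in\mathcal A^p$. Let $y_i$ be the number $\langle a,s^i\rangle+\delta g_i$, rounded at random and without bias to one of the two nearest multiples of $\delta/M$. Thus
$$y_i=\langle a,s^i\rangle+\delta(g_i+\zeta_i),\qquad|\zeta_i|\le1/M.$$
Given the latent process and the vectors $a$, the errors $\zeta_i$ are independent and centred.

The state of the MDP consists of $a$, $y$, and the latent state with $z$ deleted. For fixed $s^1,\dots,s^m$, the state determines $z$. So this is a fully observed finite MDP, which we restrict to its reachable states. Its features are
$$\phi=(f_1,\dots,f_m,\ a/p,\ y/p)\in\mathbb R^d.$$
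The learner may know everything except the vectors $s^i$ and the signs $\sigma_i$.

**Step 1: verification of (A1)–(A5).** Assumption (A1) holds by the definition of the index.

From any state, the chain is at rest $H+2$ steps later with probability at least $(1-1/H)^{H+2}\ge1/16$. The mixing time is therefore $O(H)$, which gives (A2).

Features and rewards are bounded by constants. Writing $\phi$ takes $O(d+H\log H+p\log p+mn\tau)=O(d\log d)$ bits, which gives (A3).

Let $\omega$ be the stationary probability of the gates with a given index. The empty words with that index have the same probability. The mean cycle length lies between $H$ and $2H+2$, so
$$1/M\le\omega\le1/(mH).$$
Make the invertible linear change of features
$$\psi=\Big(\Big(\frac{f_i}{f_0\sqrt\omega},\ \frac{y_i-\langle a,s^i\rangle}{\delta\sqrt\omega}\Big)_{i\le m},\ a\Big).$$
The variables $a$ and $\zeta_i$ are centred and fresh at each step, and different indices communicate only through the rest state. Hence $C$ and $A$ are block diagonal in the coordinates $\psi$. On the $a$-block, both equal the same multiple of the identity, with factor in $[1/4,1]$.

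Using $Ez^2=2$ and $E[\xi\mid z]=z/2$, the $i$-th blocks are
$$C_i=\begin{pmatrix}C_0&1\\1&3+v_i\end{pmatrix},\qquad A_i=\begin{pmatrix}A_0&1\\-\gamma-\Delta&3-\gamma+v_i\end{pmatrix},$$
where
$$v_i=E\zeta_i^2/\omega\in[0,1],\qquad 1\le C_0\le\frac1{1-\mu},\qquad \Delta=q\gamma E_\pi w-1.$$
In Case I, $\Delta=0$ and only terminal words contribute to $A_0$, so $0\le A_0\le C_0$. In Case II, $A_0$ is the quantity (4), so $A_0=0$, and this forces $\Delta>0$.

In both cases the entries are bounded by constants, $\det C_i\ge2$ and $\det A_i\ge\gamma$. Moreover,
$$\|\psi\|^2=O(M/f_0^2+M+p)=O(d/\varepsilon^2).$$
This proves (A4).

In Case I, $V^\pi=\sum_i\sigma_if_i$. The Bellman equation is trivial at rest, holds at non-terminal words because $\Delta=0$, and holds at terminal words by the choice of reward. At a gate, the mean reward $-\sigma_i\gamma f_0z/2$ cancels the discounted next value. So the instance is realizable.

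In Case II, the $i$-th block of $b$ is $(0,-\sigma_i\gamma f_0\sqrt\omega)^T$, which is a multiple of the first column of $A_i$. The $a$-block of $b$ is zero. Hence, in both cases,
$$V_{\theta^*}=t_*\sum_i\sigma_if_i,\qquad t_*=\frac{\gamma}{\gamma+\Delta}\in(0,1].$$
In the original features, $\theta^*=(t_*\sigma,0,0)$. This gives (A5).

**Step 2: an accurate learner recovers most signs.** Let $\hat\sigma_i$ be the sign of the coefficient $\hat\theta_i$ of $f_i$, with ties resolved arbitrarily. The change to $\psi$ only rescales this coefficient. The Schur complement $C_0-1/(3+v_i)$ is at least $2/3$, so
$$\|V_{\hat\theta}-V_{\theta^*}\|_\nu^2\ge\tfrac23\,\omega f_0^2\sum_{i\le m}(\hat\theta_i-t_*\sigma_i)^2.$$
If at least $m/10$ signs are wrong, the right side is at least $f_0^2t_*^2/(15(2H+2))$. This exceeds $\varepsilon^2$, by the choice of $f_0$ in Case I and for small $\varepsilon_0$ in Case II.

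Take $\sigma$ uniform on $\{\pm1\}^m$, and average over $\sigma$ and the $s^i$. We obtain
$$\frac1m\sum_iP(\hat\sigma_i\ne\sigma_i)\le\frac13+\frac23\cdot\frac1{10}=0.4. \tag{5}$$

**Step 3: erasing the functions $g_i$.** Define the *blank experiment* by replacing every $g_i$ with $0$ in the definition of $y_i$. The latent process and rewards are unchanged. We pass to this experiment one index $j$ at a time.

For the $j$-th replacement, condition on $\sigma$, the latent path, the actions, the rewards, the vectors $s^i$ with $i\ne j$, and the random seeds used by the rounding and by the learner. All of these are independent of $s^j$ and $(a_t)$.

The learner can then be simulated by a program of length $T+1$ that reads $(a_t,\langle a_t,s^j\rangle+v_t)$. Here $v_t$ is the value of $\delta g_j$ at time $t$ before the replacement, and is $0$ after it. In particular $|v_t|\le2^{-260n\tau}$.

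The program clips its label to $[-3,3]$, rounds it, and computes the other coordinates of $y$ itself. It stores the learner's memory and the previous pair $(a,y)$. For large $d$, the logarithm of its width is at most
$$B+O(d\log d)\le nd/256\le np/128.$$

Apply Theorem 3.1 with acceptance event $\{\hat\sigma_i\ne\sigma_i\}$. The $m$ replacements together change its probability by at most $m2^{\tau-n/2}\le0.01$. So the left side of (5) is at most $0.41$ in the blank experiment.

**Step 4: the information in the blank experiment.** The observed states and actions now have a law that does not depend on $\sigma$. Given them, the gate signs $\alpha$ are independent and fair, because $z$ is not observed. Hence the gate rewards carry no information about $\sigma$ either.

In Case II there are no other rewards. Then $P(\hat\sigma_i\ne\sigma_i)=1/2$ for every $i$, contradicting Step 3. This proves Theorem 2.2(b).

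In Case I, only terminal rewards are informative. Consider a word extended by $H$ independent behaviour actions without stopping. The $\beta$-th power of its size is a non-negative submartingale, with final mean at most $f_0^\beta(1+1/H)^{\beta H}\le e^\beta f_0^\beta$. By Doob's inequality, the size reaches $1$ with probability at most $e^\beta f_0^\beta$. Therefore
$$\sum_{x\text{ terminal with index }i}\nu(x)F(x)^2\le\omega\big(\bar F^2e^\beta f_0^\beta+f_0^2\mu^H\big)=O(\omega f_0^\beta).$$

Flipping $\sigma_i$ changes the law of a terminal reward with index $i$ by $O(F^2)$ in Kullback–Leibler divergence. It therefore changes the law of all the observations by $O(T\omega f_0^\beta)$. By Pinsker's inequality,
$$P(\hat\sigma_i\ne\sigma_i)\ge\tfrac12-O\big((T\omega f_0^\beta)^{1/2}\big).$$
Comparing with Step 3, and using $H=O(\ell)$ and $\beta>2$, we find
$$T=\Omega\big(mHf_0^{-\beta}\big)=\Omega\big(m\,\ell^{1-\beta/2}\varepsilon^{-\beta}\big).$$
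Finally, $m=\Omega\big(d^2/((B+d\ell^2)\ell)\big)$. This proves Theorem 2.1(c). $\square$

**Remark 1.** The hard instances have a very ill-conditioned covariance, with eigenvalues of order $\delta^2$ or smaller. The results are thus consistent with almost sure convergence [5, 8] and with rates that depend on the conditioning [9]. Those tiny directions contribute nothing to $\theta^*$, but they supply the equations that identify it.

**Remark 2.** Memory is counted in bits. Arithmetic within a step may be exact, and a learner with $B$ bits can hold $\Omega(B/(d\log d))$ complete feature vectors. The theorems make no claim about registers that retain unlimited precision between steps.

## 4 Algorithms for the upper bounds

Each learner below uses $N=\mathrm{poly}(d/\varepsilon)$ blocks of the trajectory, separated by gaps of $O(\ell^2)$ steps. By (A2), the blocks are jointly within total variation $0.01$ of independent stationary blocks. We treat them as such.

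### 4.1 Least squares: proof of Theorem 2.1(a)

We use the following form of the matrix Bernstein inequality [23]. Let $Z_1,\dots,Z_N$ be i.i.d. $d\times d$ matrices with $\|Z_1\|$, $\|EZ_1Z_1^T\|$ and $\|EZ_1^TZ_1\|$ all at most $\Lambda$ in spectral norm. Then, for $0<x\le1$,
$$P\Big(\Big\|\frac1N\sum_jZ_j-EZ_1\Big\|>x\Big)\le2d\,e^{-Nx^2/(4\Lambda)}.$$

Let $\hat A,\hat b,\hat C$ be the sample averages over $N$ single transitions. In the whitened features $C^{-1/2}\phi$, the summands of $\hat A$ and $\hat C$ satisfy these hypotheses with $\Lambda=O(d/\varepsilon^2)$. Also $E\|\hat b-\hat A\theta^*\|^2=O(d/N)$, since the TD error at $\theta^*$ is bounded.

Hence, for a suitable $N=O(d\varepsilon^{-2}\log d)$, the following hold in whitened coordinates with probability at least $0.9$:
$$\hat C\succeq I/2,\qquad\sigma_{\min}(\hat A)\ge\frac1{2K},\qquad\|\hat b-\hat A\theta^*\|\le\frac{\varepsilon}{4K}.$$
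On this event, $\hat A^{-1}\hat b$ has error at most $\varepsilon/2$.

To compute this estimate in small memory, first read a separate set of $N$ feature vectors, with $N$ a power of two. Place them at the leaves of a binary tree. At each internal node, retain a barycentric spanner of the vectors retained by its two children. This can be done on-line while storing $O(d\log N)$ vectors, which takes $O(d^2\ell^2)$ bits.

Let $G$ be the matrix whose columns are the vectors retained at the root. Each of the $N$ vectors equals $Gc$ for some $c$ with $\|c\|_1\le d^{\log N}$. With probability at least $0.9$, their empirical covariance is at least $C/2$. On that event, (A4) gives
$$\tfrac12d^{-2\log N}\,C\preceq GG^T\preceq Kd^2\varepsilon^{-2}\,C.$$

The features $G^{-1}\phi$ therefore have norm at most $2^{O(\ell^2)}$, and their covariance has eigenvalues between $2^{-O(\ell^2)}$ and $2^{O(\ell^2)}$. Accumulate $\hat A$ and $\hat b$ in these coordinates with $O(\ell^2)$ bits per entry. With a large enough constant, rounding adds at most $\varepsilon/2$ to the error. $\square$

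### 4.2 Clipped importance sampling: proof of Theorem 2.1(b)

Choose $H=O(\ell)$ with $K\gamma^H\le\varepsilon':=\varepsilon/20$. On a block of length $H$, compute the return
$$G=\sum_{t<H}\gamma^t\rho_0\cdots\rho_tR_t.$$
Its conditional mean given $X_0$ is within $\varepsilon'$ of $V^\pi(X_0)$. By (A1) and Minkowski's inequality, $E[|G|^\kappa\mid X_0]\le\Lambda^\kappa$, where $\Lambda=KH/\gamma$.

As in truncated importance sampling [24], let $Y$ be $G$ clipped to $[-M,M]$, with $M=\Lambda^\beta(\varepsilon')^{1-\beta}$. Then
$$E[|Y-G|\mid X_0]\le\Lambda^\kappa M^{1-\kappa}=\varepsilon',\qquad E[Y^2\mid X_0]\le\Lambda^\kappa M^{2-\kappa}=\Lambda^\beta(\varepsilon')^{2-\beta}=:v.$$

Let $\varphi_j$ be the initial feature vector of block $j$, and $Y_j$ its clipped return. Starting from $\theta_0=0$, run
$$\theta_{j+1}=\theta_j+\alpha(Y_j-\theta_j^T\varphi_j)\varphi_j,\qquad\alpha=\frac1{4K^2},$$
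and output $\bar\theta=N^{-1}\sum_{j<N}\theta_j$.

The output is linear in the labels. Write $Y_j=Y_j'+b_j$, where $b_j$ is the conditional bias of $Y_j$ given the initial state of its block. Then $|b_j|\le2\varepsilon'$. Given that state, $Y_j'$ has mean $\theta^{*T}\varphi_j$ and variance at most $v$.

For the labels $Y_j'$ we use Theorem 1 of Bach and Moulines [25]. For i.i.d. data with $\|\varphi_j\|\le K$, non-singular covariance, and this conditional mean and variance bound, it states that the above recursion satisfies
$$E\|V_{\bar\theta}-V_{\theta^*}\|_\nu^2\le\frac4N\big(\sqrt{vd}+K\|\theta^*\|\big)^2.$$
By (A5), this is at most $(\varepsilon/10)^2$ for some $N=O(d\ell^\beta\varepsilon^{-\beta})$.

For the labels $b_j$, call the iterates $u_j$. Since $\alpha\|\varphi_j\|^2\le1$,
$$\|u_{j+1}\|^2\le\|u_j\|^2+\alpha\big(b_j^2-(u_j^T\varphi_j)^2\big).$$
Summing over $j$ and using convexity gives $E\|V_{\bar u}\|_\nu^2\le(\varepsilon/10)^2$.

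The total root mean square error is at most $\varepsilon/5$. So the error is at most $\varepsilon/2$ with probability at least $0.84$.

All stored quantities are polynomially bounded in $d/\varepsilon$. Rounding errors in a return are amplified by at most a polynomial factor, since $K^H=\mathrm{poly}(d/\varepsilon)$. The update of $\theta$ is non-expansive, so its rounding errors only add. Hence $O(\ell)$ bits per number keep the total effect of rounding below $\varepsilon/2$. $\square$

### 4.3 TD(0) below the threshold: proof of Theorem 2.2(a)

Let $\kappa=2$. By the Cauchy–Schwarz inequality and (A1), every function $f$ satisfies
$$(\gamma P_\pi f(x))^2\le E[f(X_1)^2\mid X_0=x].$$
Because $\nu$ is stationary, it follows that $\|\gamma P_\pi f\|_\nu\le\|f\|_\nu$. For $f=V_\theta$ we obtain
$$\theta^TA\theta=\langle f,f-\gamma P_\pi f\rangle_\nu\ge\tfrac12\|f-\gamma P_\pi f\|_\nu^2\ge\tfrac12\|C^{-1/2}A\theta\|^2\ge\frac{\|V_\theta\|_\nu^2}{2K^2}.$$
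The middle inequality follows by projecting onto the span of the features, and the last is (A4).

The rest follows the on-policy argument of [10]. On each retained transition $(\phi,\rho,R,\phi')$, make the update
$$\theta\leftarrow\theta+\alpha\rho\,(R+\gamma\theta^T\phi'-\theta^T\phi)\,\phi,$$
starting from zero. Then round each coordinate, at random and without bias, to a multiple of $\alpha/d$.

Put $e_j=\theta_j-\theta^*$. The update direction has conditional mean $-Ae_j$ and conditional second moment at most $8K^4\|V_{e_j}\|_\nu^2+O(1)$. So for $\alpha\le1/(16K^6)$,
$$E\|e_{j+1}\|^2\le E\|e_j\|^2-\frac{\alpha}{2K^2}E\|V_{e_j}\|_\nu^2+O(\alpha^2).$$
The averaged iterate therefore has mean square error $O(d/(\alpha N)+\alpha)$. This is at most $\varepsilon^2/10$ for suitable $\alpha=\Theta(\varepsilon^2)$ and $N=O(d/\varepsilon^4)$.

The same inequality gives $E\|e_j\|^2=O(d)$ for all $j\le N$. With probability at least $0.99$, the iterates and their running sum are thus polynomially bounded and fit in $O(d\ell)$ bits. Markov's inequality completes the proof. $\square$

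## 5 Conclusion

On a single behaviour trajectory, least-squares methods escape the cost of products of importance ratios, while learners with nearly linear memory cannot do so in the worst case. Their optimal rate is that of clipped importance sampling, with exponent determined by $E(\gamma\rho)^\kappa=1$. The condition $\gamma^2E\rho^2\le1$ marks exactly when they match the rate of LSTD on realizable problems. It also marks exactly when they can approximate the TD(0) solution from polynomially many transitions.

Two questions remain. For memory between linear and quadratic, our bounds agree in the exponent of $1/\varepsilon$ but leave a prefactor between $d^2/B$ and $d$. It would also be of interest to determine the corresponding exponents for off-policy control.
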